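# A Short Analysis of Two Algorithms for 3-Cycle Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3-cycle cover of a directed graph partitions its nodes into directed cycles of length at least three. Max-3-DCC asks for a heaviest such cover in a complete directed graph with $n\ge 3$ nodes and nonnegative edge weights. Bläser and Manthey proved that it can be approximated within $\frac35-\epsilon$ in polynomial time.

We give a short proof of this theorem. One algorithm subtracts from the weight of each edge half the weight of its reverse and solves an assignment problem. The other adds the weight of the reverse and computes an undirected 2-factor. When the two guarantees are combined, the reverse weights cancel. In time $O(n^3)$, this yields the ratio $\frac35$ for all $n\geq 3$ and the ratio $\frac34-\frac{3}{8n-20}$ for $n\ge5$.

We also give a short proof that Max-3-DCC is APX-complete, even for weights one and two.

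## 1 Introduction

A *cycle cover* of a loopless directed graph is a set of edges in which every node has indegree and outdegree one. It is a *3-cycle cover* if it contains no 2-cycle, that is, no pair of opposite edges. A *2-factor* of a simple undirected graph is a set of edges in which every node has degree two. Its cycles automatically have length at least three.

Heaviest cycle covers and heaviest 2-factors can both be found in polynomial time. The problem Max-3-DCC, finding a heaviest 3-cycle cover of a complete directed graph with nonnegative edge weights, is NP-hard. We show that one call to each of the two tractable problems suffices to approximate it well.

### 1.1 Previous Results

Bläser and Manthey [3] obtained the ratio $\frac35-\epsilon$ by running two algorithms and keeping the better output. The first removes an edge from each 2-cycle of a heaviest cycle cover. The second superimposes a matching on that cover and splits the union into two parts without 2-cycles. Their analysis consists of a coloring lemma, a lower bound for the matching, and an optimization over three parameters.

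Later algorithms for the maximum asymmetric TSP reach $\frac23$. They apply to Max-3-DCC because their relaxations admit every 3-cycle cover. Kaplan et al. [9] round a linear program. Paluch, Elbassioni, and van Zuylen [12] give the simplest earlier argument that we know. They introduce cycle covers with half-edges, compute one by means of a matching gadget, and distribute its edges among three families of paths.

The best ratio known to us is $\frac34$, due to Bläser, Ram, and Sviridenko [5]. This is the closest earlier work. As we recall it (we have not consulted the full text), their proof decomposes a fractional solution of a linear program into cycle covers, and it already applies undirected cycle covers to the directed problem. We claim neither that idea nor the constant $\frac34$ as new.

APX-completeness was proved in [3] by a reduction from Max-Cut. It also holds with only two distinct weights [4]. Manthey [10] extended it to almost all sets of permitted cycle lengths, by reductions from vertex cover in regular graphs.

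### 1.2 Our Results

Let $L$ be the weight of an optimal 3-cycle cover, and let $R$ be the weight of the same cover traversed backwards. We compute two 3-cycle covers $\mathcal T_1$ and $\mathcal T_2$ with

$$3\,w(\mathcal T_1)\ \ge\ 2L-R\qquad\text{and}\qquad 2\,w(\mathcal T_2)\ \ge\ L+R .$$

Adding these inequalities shows that one of the two covers weighs at least $\frac35L$. This is the main theorem of [3], without the $\epsilon$. The same calculation gives $\frac34-O(1/n)$, which approaches the ratio of [5] but does not attain it.

Each inequality comes from comparing the output of a classical algorithm with the optimal cover. No linear program has to be solved, and no coloring, decomposition, or half-edges are needed.

The individual operations are known. Deleting light edges and patching goes back to Fisher, Nemhauser, and Wolsey [7], and we use it as in [3], including the treatment of a lone 2-cycle. Symmetrizing the weights and orienting the resulting cycles appears, for minimization, in Manthey [11]. Our contribution is the weight function of Algorithm 1, which makes the two guarantees complementary, and the resulting proof.

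Section 3, which is not needed for the approximation theorem, gives a short proof of the hardness theorem of [3].

## 2 Approximating Max-3-DCC

Let $G$ be a complete loopless directed graph on $n\ge3$ nodes with nonnegative rational weights $w$. Fix a heaviest 3-cycle cover $\mathcal T_{\rm opt}$ and put

$$L=\sum_{(u,v)\in\mathcal T_{\rm opt}}w(u,v),\qquad R=\sum_{(u,v)\in\mathcal T_{\rm opt}}w(v,u),\qquad k=\max\{3,\,n-2\}.$$

We use two classical subroutines.

- A heaviest cycle cover of $G$ can be computed in time $O(n^3)$, since this is the assignment problem [1]. Negative weights are allowed: all covers have $n$ edges, so a constant can be added to every weight.
- A heaviest 2-factor of a complete undirected graph on $n\ge 3$ nodes can be computed in polynomial time by Tutte's reduction [14] to weighted matching [6]. Gabow's algorithm [8] does this in time $O(n^3)$.

### 2.1 Algorithm 1

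The first algorithm charges each edge in advance for the loss that a 2-cycle may cause.

> **Input:** $G$ and $w$
>
> **Output:** a 3-cycle cover $\mathcal T_1$
>
> 1. Compute a heaviest cycle cover $\mathcal C$ for the weights $w'(u,v)=w(u,v)-\frac12w(v,u)$.
> 2. From each 2-cycle of $\mathcal C$, delete one edge of minimum $w$-weight. Call the remaining set $\mathcal C'$.
> 3. If $\mathcal C$ has exactly one 2-cycle, also delete one edge of minimum $w$-weight among the edges outside that 2-cycle.
> 4. Join the resulting paths, if there are any, into one cycle.

**Fig. 1.** Algorithm 1

**Lemma 1.** *Algorithm 1 returns a 3-cycle cover with $w(\mathcal T_1)\ge\left(1-\frac1k\right)\left(L-\frac12R\right)$.*

*Proof.* A 2-cycle whose edges have $w$-weights $b\ge c$ has $w'$-weight $\frac12(b+c)\le b$, and Step 2 keeps the weight $b$. Every other edge of $\mathcal C$ is kept in Step 2 and satisfies $w'\le w$. Hence

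$$w(\mathcal C')\ \ge\ w'(\mathcal C)\ \ge\ w'(\mathcal T_{\rm opt})\ =\ L-\tfrac12R .$$

If Step 3 applies, it chooses among $n-2$ edges. These form at least one cycle of length at least three, so $n-2=k$. Thus Step 3 loses at most $w(\mathcal C')/k$.

What remains are cycles of length at least three and either no path or at least two paths, each with at least two nodes. Step 4 therefore produces a 3-cycle cover, and it loses no weight. □

### 2.2 Algorithm 2

The second algorithm avoids 2-cycles by forgetting directions.

> **Input:** $G$ and $w$
>
> **Output:** a 3-cycle cover $\mathcal T_2$
>
> 1. In the complete undirected graph on the nodes of $G$, compute a heaviest 2-factor $\mathcal F$ for the weights $s(\{u,v\})=w(u,v)+w(v,u)$.
> 2. Orient each cycle of $\mathcal F$ in a direction of larger $w$-weight.

**Fig. 2.** Algorithm 2

**Lemma 2.** *Algorithm 2 returns a 3-cycle cover with $w(\mathcal T_2)\ge\frac12(L+R)$.*

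*Proof.* All cycles of $\mathcal F$ have length at least three. The weights of the two orientations of a cycle add up to its $s$-weight, so $w(\mathcal T_2)\ge\frac12s(\mathcal F)$. Since $\mathcal T_{\rm opt}$ has no 2-cycle, its underlying undirected edges form a 2-factor of $s$-weight $L+R$. Hence $s(\mathcal F)\ge L+R$. □

### 2.3 Combining the Algorithms

We run both algorithms and return the cover of larger $w$-weight.

**Theorem 1.** *Given a complete directed graph with $n\ge3$ nodes and nonnegative weights, one can compute in time $O(n^3)$ a 3-cycle cover of at least $\frac35$ times the maximum weight. For $n\ge5$, this cover has at least $\frac34-\frac3{8n-20}$ times the maximum weight.*

*Proof.* Let $M=\max\{w(\mathcal T_1),w(\mathcal T_2)\}$. By Lemmas 1 and 2,

$$\begin{aligned}(2k-1)\,M\ &\ge\ k\,w(\mathcal T_1)+(k-1)\,w(\mathcal T_2)\\ &\ge\ (k-1)\left(L-\tfrac12R\right)+(k-1)\left(\tfrac12L+\tfrac12R\right)\ =\ \tfrac32(k-1)\,L .\end{aligned}$$

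So $M\ge\left(\frac34-\frac3{8k-4}\right)L$. This factor is at least $\frac35$ because $k\ge3$, and $k=n-2$ for $n\ge5$. Apart from the two subroutines, the algorithms take time $O(n^2)$. □

For any fixed $\epsilon>0$, solving instances of bounded size by enumeration turns this into a polynomial time $\left(\frac34-\epsilon\right)$-approximation.

## 3 APX-Completeness of Max-3-DCC

We give an L-reduction [13] from the maximum independent set problem in cubic graphs, which is APX-complete [2]. Let $H=(X,Z)$ be a cubic graph with $N$ nodes and independence number $\alpha$.

The complete directed graph $G$ has two nodes $xy$ and $yx$ for every edge $\{x,y\}\in Z$, so it has $3N$ nodes. For $x\in X$ with neighbors $y_1,y_2,y_3$, the *gadget of $x$* consists of the five edges

$$e^x_i=(xy_i,\ y_ix)\quad(i=1,2,3),\qquad f^x_i=(xy_{i+1},\ y_ix)\quad(i=1,2).$$

Gadget edges have weight two and all other edges have weight one. In particular, the triangle inequality holds.

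Every edge in the gadget of $x$ has the form $(xy,\,y'x)$. This gives two properties.

1. Two distinct gadget edges have the same head or the same tail if and only if they are consecutive in one of the sequences $e^x_1,f^x_1,e^x_2,f^x_2,e^x_3$.
2. The reverse of a gadget edge $(xy,\,y'x)$ is a gadget edge if and only if $y=y'$. Thus the 2-cycles of gadget edges correspond to the edges $\{x,y\}\in Z$, and each consists of an $e$-edge of $x$ and an $e$-edge of $y$.

**Lemma 3.** *From any 3-cycle cover $\mathcal T$ of $G$, one can compute in polynomial time an independent set $I$ of $H$ with $w(\mathcal T)\le5N+|I|$. Conversely, for every independent set $I$ there is a 3-cycle cover of weight at least $5N+|I|$.*

*Proof.* Given $\mathcal T$, let $I$ be the set of all $x$ with $e^x_1,e^x_2,e^x_3\in\mathcal T$. By Property 2, $I$ is independent. By Property 1, $\mathcal T$ contains three edges from the gadget of each $x\in I$ and at most two from every other gadget. As $\mathcal T$ has $3N$ edges, $w(\mathcal T)\le3N+2N+|I|$.

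Given $I$, select the three $e$-edges of each $x\in I$ and the two $f$-edges of each $x\notin I$. By Properties 1 and 2, these $2N+|I|$ edges partition the nodes of $G$ into cycles of length at least three and paths, where a single node counts as a path. The number of paths is $3N-(2N+|I|)=N-|I|$. This is at least three, since $H$ is cubic and $I$ is independent. Joining the paths into one cycle gives a 3-cycle cover of weight at least $5N+|I|$. □

**Theorem 2.** *Max-3-DCC is APX-complete, even if all weights are one or two and hence satisfy the triangle inequality.*

*Proof.* Theorem 1 places the problem in APX. By Lemma 3, $\operatorname{opt}(G)=5N+\alpha$. A greedy choice shows $\alpha\ge N/4$, so $\operatorname{opt}(G)\le21\alpha$. The set $I$ computed from a cover $\mathcal T$ satisfies $\alpha-|I|\le\operatorname{opt}(G)-w(\mathcal T)$. These are the two conditions of an L-reduction. □

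## 4 Open Problems

We do not know whether Max-3-DCC has a polynomial time approximation with a constant ratio above $\frac34$. It would also be interesting to know whether penalizing reverse edges helps for the maximum asymmetric TSP, where cycles of length three and more must be broken as well.
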